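\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Local asymptotic normality for discretely observed McKean--Vlasov diffusions with law-dependent noise and irregular coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
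We prove local asymptotic normality (LAN) for $N$ independent copies of a $d$-dimensional McKean--Vlasov diffusion, observed on a fixed time interval with a step $\Delta_n$ that is fixed or tends to zero. Both coefficients may depend on the law and on the whole parameter. In the state variable, the drift need only be measurable, with polynomial growth, and the diffusion matrix locally H\"older continuous. At high frequency, every direction that moves the diffusion matrix to first order has local rate $\sqrt{N/\Delta_n}$. Because of the dependence on the law, this can include parameters that appear only in the drift. The other directions are scaled by $\sqrt N$. On an open dense set of parameters, joint LAN holds in suitable coordinates with no relation between $N$ and $\Delta_n$. For coefficients that are smooth in the parameter and the measure, it holds at every interior point when $N\Delta_n\to\infty$, and this condition cannot be weakened. The results extend the theorem of Heidari and Podolskij. The proofs use neither Malliavin calculus nor Aronson's lower bound.
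\end{abstract}

\section{Introduction}

McKean--Vlasov equations describe a typical member of a large population whose motion depends on the distribution of that population. In many models the distribution affects the noise level as well as the drift, and the drift is unbounded or discontinuous, as with double-well potentials or interactions of finite range. We consider independent $d$-dimensional processes solving
\begin{equation}\label{model}
\begin{cases}
dX^i_t=b_\theta(X^i_t,\mu^\theta_t)\,dt+a_\theta(X^i_t,\mu_t^\theta)\,dW^i_t,\qquad i=1,\dots,N,\quad t\in[0,T],\\[1ex]
\mu_t^\theta=\mathrm{Law}(X_t^i),\qquad \mu_0^\theta=\mu_0 .
\end{cases}
\end{equation}
Here the $W^i$ are independent $d$-dimensional Brownian motions, and $\theta$ lies in a compact convex set $\Theta\subset\R^p$. The true value $\theta^0$ is an interior point. We write $c_\theta:=a_\theta a_\theta^\top$.

The data are
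\[
(X^i_{t_k})^{i=1,\dots,N}_{k=0,\dots,n},\qquad t_k:=k\Delta_n,\quad \Delta_n:=T/n .
\]
The horizon $T$ is fixed, $N\to\infty$, and $n=n_N$ is either fixed or tends to infinity. Let $\P^\theta$ be the law of the data and $\cL_N(\theta):=\log(d\P^\theta/d\P^{\theta^0})$. The model is locally asymptotically normal (LAN) at $\theta^0$, with rate matrices $r_N$ and information $\Sigma$, if for every $w\in\R^p$
\[
\cL_N(\theta^0+r_N^{-1}w)=w^\top\cN_N-\tfrac12w^\top\Sigma w+o_{\P}(1),\qquad \cN_N\Rightarrow\cN(0,\Sigma),
\]
under $\P^{\theta^0}$. For invertible $\Sigma$, this yields the convolution and local minimax bounds for estimators of $\theta$; see \cite{LY}.

The closest result is due to Heidari and Podolskij \cite[Theorem 3.4]{HP}. They prove LAN as $\Delta_n\to0$ for coefficients $b_{\theta_1}(x,\mu)$ and $a_{\theta_2}(x)$ that are bounded, Lipschitz and twice differentiable in $x$. Their diffusion coefficient is uniformly elliptic and does not depend on the law, and their initial law is dominated by a Gaussian one. For continuously observed particle systems, LAN in the drift parameter is proved in \cite{DMH} and, with several species and superlinear drifts, in \cite{NPK}. Estimators for discretely observed particle systems with interaction in the noise are studied in \cite{AHPP,APP}. For ordinary diffusions the basic high-frequency results are those of Gobet \cite{G01,G02}. Methods that avoid Aronson estimates are developed in \cite{FO,OU}, and a scalar model with fixed step is treated in \cite{W}.

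The main difficulty is that the Malliavin representation of the score, used in \cite{G01,G02,HP,FO}, differentiates the coefficients in $x$. We argue instead in three steps. The parametrix expansion shows that the transition density is a smooth $L^1$-valued function of truncated coefficients, with bounds that are polynomial in the truncation level. Interpolation then removes the truncation. Finally, Glaeser's inequality for non-negative functions \cite{Gl} turns smoothness in $L^1$ into differentiability in quadratic mean, uniformly in the step. The parametrix we use is that of \cite{MS,BP}; it was applied to perturbations of the coefficients in \cite{KKM}. The use of H\"older test functions to handle law-dependent noise follows \cite{CF}; see also \cite{HRW}. The passage from quadratic mean differentiability to LAN is Le Cam's argument, in the martingale form of \cite{J,Sw}.

Law-dependent noise changes the rates. In \cite{HP} the drift parameter has rate $\sqrt N$ and the diffusion parameter has rate $\sqrt{N/\Delta_n}$. In \eqref{model} a drift parameter moves $\mu_t^\theta$, hence the diffusion matrix, and it can have the faster rate as well. Moreover, a direction may move the diffusion matrix only to second order. LAN can then fail when the observations are too frequent, and we show that the threshold is $N\Delta_n\to\infty$.

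Section \ref{secNot} contains the notation, the assumptions and some standard tools. Section \ref{secMain} states the expansion of the likelihood and the main theorem, and compares it with \cite{HP}. All proofs are in Section \ref{secProofs}.

\section{Notation and assumptions}\label{secNot}

\subsection{Notation}

We fix $\alpha\in(0,1)$, $\kappa\in(0,1]$ and $q\ge2$. The letter $K$ denotes a constant that may change from line to line and does not depend on $N,n,\theta$ or on the time and space variables. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\jb x:=(1+|x|^2)^{1/2}$ and $\nu(f):=\int f\,d\nu$. The norms of $L^1(\R^d)$ and $L^2(\R^d)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$. For a Borel function $f$ and a signed measure $\nu$ on $\R^d$, set
\[
|f|_0:=\sup_x\frac{|f(x)|}{\jb x^q},\qquad
|f|_\alpha:=|f|_0+\sup_{0<|x-y|\le1}\frac{|f(x)-f(y)|}{\jb x^q|x-y|^\alpha},\qquad
|\nu|_j^*:=\sup_{|f|_j\le1}|\nu(f)|,
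\]
where $j\in\{0,\alpha\}$. Thus $|\nu|_\alpha^*\le|\nu|_0^*=\int\jb y^q|\nu|(dy)$. Let $\cP_q$ be the Wasserstein space of order $q$, and $\cP^M:=\{\mu\in\cP_q:\mu(\jb\cdot^q)\le M\}$.

Let $\cE$ be the Banach space of Borel pairs $A=(B,C)$ on $[0,T]\times\R^d$, with $B$ vector-valued and $C$ symmetric matrix-valued, such that
\[
\|A\|:=\sup_{t\le T}\big(|B_t|_0+|C_t|_\alpha\big)<\infty .
\]
For $L\ge1$, let $\cK_L$ be the closed convex set of $A\in\cE$ satisfying
\[
\|A\|\le L,\qquad C_t(x)\ge L^{-1}\jb x^{-q}\,\mathbb I_d,\qquad \max\{x^\top B_t(x),\tr C_t(x)\}\le L\jb x^2 .
\]
We denote by $P^A_{s,t}(x,\cdot)$ the transition kernel of the diffusion with generator $B_t^\top\nabla+\frac12\tr(C_t\nabla^2)$, and put $\mu_t^A:=\mu_0P^A_{0,t}$. The projection onto the closed ball of radius $R$ about the origin is $\Pi_R$.

\subsection{Model assumptions}

For each $\theta$, the coefficients are Borel functions on $\R^d\times\cP_q$. A solution of \eqref{model} means a weak solution whose $q$-th moment is bounded on $[0,T]$.

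\medskip\noindent\textbf{A1.} The law $\mu_0$ has finite moments of all orders.

\medskip\noindent\textbf{A2.} (\emph{Non-explosion}) There is $K_0$ such that, for all $\theta,x,\mu$,
\[
\max\{x^\top b_\theta(x,\mu),\tr c_\theta(x,\mu)\}\le K_0\big(\jb x^2+\mu(\jb\cdot^2)\big).
\]

\noindent\textbf{A3.} (\emph{Regularity in the state}) For every $M$ there is $K_M$ such that, for $\theta\in\Theta$ and $\mu\in\cP^M$,
\[
|b_\theta(\cdot,\mu)|_0+|c_\theta(\cdot,\mu)|_\alpha\le K_M,\qquad c_\theta(x,\mu)\ge K_M^{-1}\jb x^{-q}\,\mathbb I_d .
\]

\noindent\textbf{A4.} (\emph{Regularity in the parameter and the measure}) For $(f,j)=(b,0)$ and $(f,j)=(c,\alpha)$ there are functions $\partial_\theta f_\theta(x,\mu)$ and $\partial_\mu f_\theta(x,y,\mu)$ with the following property. Put
\[
Df_{\theta,\mu}[w,\nu]:=\partial_\theta f_\theta(\cdot,\mu)\,w+\int\partial_\mu f_\theta(\cdot,y,\mu)\,\nu(dy),\qquad w\in\R^p,\quad|\nu|_0^*<\infty .
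\]
For every $M$ there is $K_M$ such that, for $\theta,\theta'\in\Theta$ and $\mu,\mu'\in\cP^M$,
\begin{align*}
\big|Df_{\theta,\mu}[w,\nu]\big|_j&\le K_M\big(|w|+|\nu|_j^*\big),\\
\big|f_{\theta'}(\cdot,\mu')-f_\theta(\cdot,\mu)-Df_{\theta,\mu}[\theta'-\theta,\mu'-\mu]\big|_j&\le K_M\big(|\theta'-\theta|+|\mu'-\mu|_j^*\big)^{1+\kappa}.
\end{align*}

\medskip
The assumptions of \cite{HP}, with constants uniform in $\theta$ as is the convention there, imply A1--A4 for $\kappa=1/2$ and $q$ large. This is immediate for A1--A3. For A4, expand first in $\theta$ and then in $\mu$. Then use the Lipschitz continuity of $\partial_\theta b$ and $\partial_\mu b$ in the Wasserstein distance, together with $W_2^2(\mu,\mu')\le2|\mu-\mu'|_0^*$.

Our conditions allow a deterministic starting point and require no derivative in $x$. For instance, they hold with $\kappa=1$ for
\[
b_\theta=\theta_1(x-|x|^2x)+\theta_2\int(y-x)\mathbf 1_{\{|y-x|\le1\}}\,\mu(dy),\qquad
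c_\theta=\Big(\theta_3+\theta_4\int|x-y|^{2\alpha}\mu(dy)\Big)\mathbb I_d,
\]
when $\alpha\le1/2$ and $\Theta\subset(0,\infty)^4$.

\subsection{Basic tools}

For $A\in\cK_L$ the martingale problem is well posed and its solution is a Markov process. If two such pairs coincide on a ball, the corresponding laws coincide up to the exit time from that ball. See \cite[Theorems 7.2.1, 10.1.1 and 10.2.2]{SV}. We call the last fact \emph{localization}. It\^o's formula and Gronwall's lemma give $P^A_{s,t}\jb\cdot^m(x)\le K_m\jb x^m$ for every $m\ge2$.

The Hellinger distance of two laws $P,P'$ with densities $p,p'$ is $H(P,P'):=\|\sqrt p-\sqrt{p'}\|_2$. It satisfies $H^2\le\|p-p'\|_1$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\int|f|\,|p-p'|\le H(P,P')\big(P(f^2)^{1/2}+P'(f^2)^{1/2}\big).
\end{equation}

For a $C^m$ map $f$ from $[-1,1]$ to a Banach space, let $\|f\|_{C^m}:=\max_{j\le m}\sup_z\|f^{(j)}(z)\|$. The Landau--Kolmogorov inequality states that
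\begin{equation}\label{LK}
\|f\|_{C^{m-1}}\le K_m\|f\|_{C^0}^{1/m}\,\|f\|_{C^m}^{1-1/m}.
\end{equation}
The vector-valued case follows from the scalar case by applying linear functionals.

\section{Main results}\label{secMain}

We begin with ordinary time-inhomogeneous diffusions. The first proposition constructs the score of one transition with respect to the coefficients, with bounds that are uniform in the length of the step.

\begin{proposition}\label{score}
Let $A=(B,C)\in\cK_L$, $0\le s<t\le T$ and $x\in\R^d$. Put $\delta:=\sqrt{t-s}$ and $P:=P^A_{s,t}(x,\cdot)$. Then $P$ has an almost everywhere positive density. There is a linear map $h\mapsto\ell^A_{s,t}[h](x,\cdot)$ from $\cE$ to the centred elements of $L^2(P)$, of norm at most $K\jb x^K$, with the following property. If $A'=(B',C')\in\cK_L$, $P':=P^{A'}_{s,t}(x,\cdot)$, and $h\in\cE$ equals $(\delta(B'-B),C'-C)$ on $[s,t]\times\R^d$, then
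\begin{align}
H(P,P')&\le K\jb x^K\|h\|,\label{hell}\\
\big|P'-P-\ell^A_{s,t}[h](x,\cdot)\,P\big|_0^*&\le K\jb x^K\|h\|^2 .\label{second}
\end{align}
The constant $K$ depends only on $L,q,\alpha,d,T$.
\end{proposition}

We apply this to the coefficients of \eqref{model} evaluated along the flow of laws:
\[
A^\theta=(B^\theta,C^\theta),\qquad B^\theta_t(x):=b_\theta(x,\mu_t^\theta),\qquad C_t^\theta(x):=c_\theta(x,\mu_t^\theta).
\]

\begin{proposition}\label{flow}
Assume A1--A4. For each $\theta$, equation \eqref{model} has a solution, which is unique in law. All the pairs $A^\theta$ belong to one set $\cK_L$. On the interior of $\Theta$, the map $\theta\mapsto A^\theta\in\cE$ has a continuous derivative $\dot A^\theta=(\dot B^\theta,\dot C^\theta)$, and
\begin{equation}\label{taylorA}
\|A^{\theta+w}-A^\theta-\dot A^\theta w\|\le K|w|^{1+\kappa}\qquad(\theta+w\in\Theta).
\end{equation}
Moreover, $\theta\mapsto\mu_t^\theta$ is differentiable for the norm $|\cdot|_0^*$, and
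\begin{equation}\label{total}
\begin{split}
\dot B_t^\theta(x)&=\partial_\theta b_\theta(x,\mu_t^\theta)+\int\partial_\mu b_\theta(x,y,\mu_t^\theta)\,\partial_\theta\mu_t^\theta(dy),\\
\dot C_t^\theta(x)&=\partial_\theta c_\theta(x,\mu_t^\theta)+\int\partial_\mu c_\theta(x,y,\mu_t^\theta)\,\partial_\theta\mu_t^\theta(dy).
\end{split}
\end{equation}
\end{proposition}

From now on, expectations and stochastic limits refer to $\theta^0$. Let $p_k^\theta(x,\cdot)$ be the density of $P^{A^\theta}_{t_k,t_{k+1}}(x,\cdot)$. By the Markov property,
\[
\cL_N(\theta)=\sum_{i=1}^N\sum_{k=0}^{n-1}\log\frac{p_k^\theta}{p_k^{\theta^0}}(X^i_{t_k},X^i_{t_{k+1}}).
\]
For $h=(\beta,\gamma)\in\cE$, put $\ell_k^i[h]:=\ell^{A^{\theta^0}}_{t_k,t_{k+1}}[h](X^i_{t_k},X^i_{t_{k+1}})$ and define
\[
S_N[h]:=\sqrt{\frac{\Delta_n}{N}}\sum_{i=1}^N\sum_{k=0}^{n-1}\ell_k^i[h],\qquad
J_n(h):=\Delta_n\sum_{k=0}^{n-1}\E\big[\ell_k^1[h]^2\big],
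\]
\[
J^\theta_\infty(h):=\int_0^T\!\!\int_{\R^d}\Big(\beta_t^\top(C_t^\theta)^{-1}\beta_t+\tfrac12\tr\big[((C_t^\theta)^{-1}\gamma_t)^2\big]\Big)\,d\mu_t^\theta\,dt .
\]

\begin{proposition}\label{expansion}
Assume A1--A4. Put $J:=J_n$ if $n$ is fixed, and $J:=J_\infty^{\theta^0}$ if $n\to\infty$, at any speed. Then $S_N[h]\Rightarrow\cN(0,J(h))$ for every $h\in\cE$. If $\theta_N\in\Theta$ satisfies
\begin{equation}\label{hN}
h_N:=\Big(\sqrt N\,(B^{\theta_N}-B^{\theta^0}),\ \sqrt{N/\Delta_n}\,(C^{\theta_N}-C^{\theta^0})\Big)\longrightarrow h\quad\text{in }\cE,
\end{equation}
then $\cL_N(\theta_N)=S_N[h]-\frac12J(h)+o_\P(1)$.
\end{proposition}

To state the main theorem, let $\dot B^\theta_{j}$ and $\dot C^\theta_{j}$ be the derivatives \eqref{total} with respect to $\theta_j$. Define the $p\times p$ matrices
\begin{align*}
(\Sigma_b^\theta)_{jl}&:=\int_0^T\!\!\int_{\R^d}(\dot B^\theta_{j,t})^\top(C_t^\theta)^{-1}\dot B^\theta_{l,t}\,d\mu_t^\theta\,dt,\\
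(\Sigma_a^\theta)_{jl}&:=\frac12\int_0^T\!\!\int_{\R^d}\tr\big[(C_t^\theta)^{-1}\dot C^\theta_{j,t}(C_t^\theta)^{-1}\dot C^\theta_{l,t}\big]\,d\mu_t^\theta\,dt .
\end{align*}
We write $\Sigma_b,\Sigma_a$ for their values at $\theta^0$.

\begin{theorem}\label{main}
Assume A1--A4.
\begin{enumerate}
\item[(i)] Let $n$ be fixed. The Fisher information $I_n$ of $(X^1_{t_0},\dots,X^1_{t_n})$ at $\theta^0$ is finite, and the model is LAN with rate $\sqrt N$ and information $I_n$.
\item[(ii)] Let $n\to\infty$, and let $U$ be a linear subspace of $\ker\Sigma_a$. For $u\in U$ and $v\in U^\perp$ put
\[
w_N:=\frac{u}{\sqrt N}+\frac{v}{\sqrt{N/\Delta_n}} .
\]
There are statistics $(\cN_N^b,\cN_N^a)\Rightarrow\cN(0,\Sigma_b)\otimes\cN(0,\Sigma_a)$ such that
\begin{equation}\label{LAN}
\cL_N(\theta^+)=u^\top\cN_N^b+v^\top\cN_N^a-\tfrac12\big(u^\top\Sigma_bu+v^\top\Sigma_av\big)+o_\P(1)
\end{equation}
in each of the following cases.
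\begin{enumerate}
\item[(a)] $C^{\theta^0+u'}=C^{\theta^0}$ for all small $u'\in U$, and $\theta^+=\theta^0+w_N$. This always covers $U=\{0\}$.
\item[(b)] $N^\kappa\Delta_n\to\infty$ and $\theta^+=\theta^0+w_N$.
\item[(c)] $U=\ker\Sigma_a$, the rank of $\Sigma_a^\theta$ is constant near $\theta^0$, and $\theta^+=\psi(w_N)$. Here $\psi$ is a suitable local $C^1$ diffeomorphism, independent of $N$ and $n$, with $\psi(0)=\theta^0$ and $D\psi(0)=\mathbb I_p$.
\end{enumerate}
The rank condition in (c) holds on an open dense subset of the interior of $\Theta$.
\end{enumerate}
The expansions remain valid along convergent sequences of local parameters.
\end{theorem}

Cases (a) and (c) impose no relation between $N$ and $\Delta_n$. For $U=\ker\Sigma_a$, the quadratic form in \eqref{LAN} is non-degenerate exactly when $\Sigma_a+\Sigma_b$ is invertible.

In the setting of \cite{HP} we have $C^\theta=a_{\theta_2}^2$, so case (a) applies with $U$ the space of the drift parameter. It gives the rates and the drift information of \cite[Theorem 3.4]{HP}. For the diffusion information, with $a$ symmetric and $\dot a=\partial_{\theta_2}a$, our integrand is
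\[
\tfrac12\tr\big[(c^{-1}\dot c)^2\big]=2\tr\big[(\dot aa^{-1})^2\big]+\tfrac12\big|a^{-1}\dot a-\dot aa^{-1}\big|^2 .
\]
The formula in \cite{HP} has only the first term. The two agree when $a$ and $\dot a$ commute, in particular when $d=1$. In general the second term is needed, as one sees for $b=0$ and $a$ constant in $x$, where the increments are i.i.d.\ Gaussian.

\begin{remark}[A drift parameter with the fast rate]
Let $d=1$, $\Theta\subset\R\times(0,\infty)$ and
\[
dX_t=-\theta_1(X_t-\E^\theta X_t)\,dt+(\theta_2+V_t)^{1/2}\,dW_t,\qquad V_t:=\mathrm{Var}^\theta(X_t).
\]
Then $V'=(1-2\theta_1)V+\theta_2$ and $C_t^\theta=\theta_2+V_t$. The function $\dot C_{1,t}^\theta=-2\int_0^te^{(1-2\theta_1)(t-s)}V_s\,ds$ vanishes only at $t=0$, whereas $\dot C^\theta_{2,0}=1$. Hence $\Sigma_a$ is invertible, and both parameters have local rate $\sqrt{N/\Delta_n}$. In the corresponding interacting particle system, Girsanov's theorem bounds the relative entropy between $\theta_1$ and $\theta_1'$, for fixed $\theta_2$, by $KN|\theta_1-\theta_1'|^2$. The two experiments therefore differ in their rates, and not only in their information as in \cite{DMH,HP}.
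\end{remark}

For $\kappa=1$, the condition in case (b) is sharp.

\begin{proposition}\label{sharp}
Let $d=p=1$, $\Theta=[-1,1]$, $X_0=0$ and
\[
dX_t=\theta\,dt+\big(1+(\E^\theta X_t)^2\big)^{1/2}\,dW_t .
\]
This model satisfies A1--A4 with $\kappa=1$. As $N,n\to\infty$, it is LAN at $\theta^0=0$, for some rate and with positive information, if and only if $N\Delta_n\to\infty$. If $N\Delta_n\to\rho\in[0,\infty)$, then
\[
\cL_N\big(u(\Delta_n/N)^{1/4}\big)\Rightarrow\cN\big(-\tfrac12j(u),j(u)\big),\qquad j(u):=\sqrt\rho\,Tu^2+\frac{T^5u^4}{10}.
\]
\end{proposition}

The exponent $1/4$ is familiar from i.i.d.\ models with singular information \cite{RCBR}. Here it occurs although $\Sigma_a+\Sigma_b=T>0$.

\section{Proofs}\label{secProofs}

\subsection{Preliminary results}

The first lemma passes from smoothness in $L^1$ to quadratic mean differentiability. Its first inequality is a version of Glaeser's. Dots on $\pi$ denote derivatives in $z$.

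\begin{lemma}\label{root}
\begin{enumerate}
\item[(i)] Let $\pi\in C^3([-1,1];L^1(\R^d))$ be a curve of probability densities, and put $g:=\pi_0+|\ddot\pi_0|+\int_{-1}^1|\dddot\pi_z|\,dz$. Then, for each $z$ and almost everywhere,
\[
|\dot\pi_0|\le2\sqrt{\pi_0g},\qquad|\sqrt{\pi_z}-\sqrt{\pi_0}|\le3|z|\sqrt g .
\]
\item[(ii)] Let $\pi^N$ be such curves, bounded in $C^4$, with $\pi_z^N\to\pi_z^\infty$ in $L^1$ for each $z$. Suppose that $\pi_0^N$ and $\pi_0^\infty$ are positive almost everywhere. If $0\ne z_N\to0$, then both
\[
\frac2{z_N}\Big(\sqrt{\pi^N_{z_N}}-\sqrt{\pi_0^N}\Big)\qquad\text{and}\qquad\frac{\dot\pi_0^N}{\sqrt{\pi_0^N}}
\]
converge in $L^2$ to $\dot\pi_0^\infty/\sqrt{\pi_0^\infty}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taylor's formula gives
\begin{equation}\label{tay}
|\pi_z-\pi_0-z\dot\pi_0|\le z^2g\quad\text{a.e.}
\end{equation}
Since $\pi_{\pm z}\ge0$, outside one null set we have $|\dot\pi_0|\le\pi_0/z+zg$ for all rational, and hence all, $z\in(0,1]$. Taking $z=\sqrt{\pi_0/g}$, or $z\downarrow0$ where $\pi_0=0$, proves the first inequality. For $D:=|\sqrt{\pi_z}-\sqrt{\pi_0}|$ and $e:=|z|\sqrt g$ we now get
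\[
D\max\{D,\sqrt{\pi_0}\}\le|\pi_z-\pi_0|\le2e\sqrt{\pi_0}+e^2,
\]
which forces $D\le3e$.

(ii) The curves are uniformly Lipschitz, so they converge uniformly in $z$. By \eqref{LK} they converge in $C^3$. Hence $\pi_0^N$, $\dot\pi_0^N$ and the envelopes $g_N$ converge in $L^1$, and along a subsequence of any given subsequence they converge almost everywhere. By \eqref{tay} and $\pi_0^\infty>0$, both expressions then converge almost everywhere to the stated limit. Their squares are at most $36g_N$, and $g_N$ converges in $L^1$. The generalized dominated convergence theorem concludes the proof.
\end{proof}

Next we treat bounded coefficients. The important point is that the bound in part (iii) below is polynomial in $\Lambda$. For $\Lambda\ge2$, call a Borel pair $(F,G)$ on $[0,1]\times\R^d$ \emph{$\Lambda$-regular} if $G$ is symmetric, $G\ge\Lambda^{-1}\mathbb I_d$, and
\begin{equation}\label{reg}
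|F|\le\Lambda,\qquad|G|\le\Lambda,\qquad|G_r(y)-G_r(y')|\le\Lambda|y-y'|^\alpha .
\end{equation}
Let $Q_{s,t}$ be the transition kernel with drift $F$ and diffusion matrix $G$. Let $\phi(V,\cdot)$ be the density of $\cN(0,V)$, and put
\[
Z_{s,t}(y,y'):=\phi\Big(\int_s^tG_r(y')\,dr,\ y'-y\Big).
\]

\begin{lemma}\label{param}
\begin{enumerate}
\item[(i)] For a $\Lambda$-regular pair, $Q_{s,t}(y,\cdot)$ has a density, and $\|Q_{s,t}(y,\cdot)-Z_{s,t}(y,\cdot)\|_1\le K_\Lambda(t-s)^{\alpha/2}$.
\item[(ii)] If $\Lambda$-regular pairs converge locally in measure to a $\Lambda$-regular pair, then the densities $Q_{0,1}(0,\cdot)$ converge in $L^1$ to that of the limit.
\item[(iii)] Let $(F^z,G^z)$, $z\in[-1,1]$, be $\Lambda$-regular and pointwise smooth in $z$. Suppose that the $z$-derivatives up to order six satisfy \eqref{reg}. Then $z\mapsto Q^z_{0,1}(0,\cdot)$ belongs to $C^5([-1,1];L^1)$ and has norm at most $\Lambda^{K}$, where $K$ depends only on $d$ and $\alpha$.
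\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\Psi_{s,t}(y,y'):=\tfrac12\tr\big[(G_s(y)-G_s(y'))\nabla_y^2Z_{s,t}(y,y')\big]+F_s(y)^\top\nabla_yZ_{s,t}(y,y').
\]
A derivative of $\phi(V,\cdot)$ in $V$ is a second derivative in space. Under the hypotheses of (iii), the $z$-derivatives of $\int_s^tG^z_r\,dr$ are bounded by $\Lambda(t-s)$. The usual bounds on derivatives of Gaussian densities therefore give, for $j\le6$ and some $K_1=K_1(d,\alpha)$,
\begin{equation}\label{gauss}
|\partial_z^jZ_{s,t}(y,y')|+(t-s)^{1-\alpha/2}|\partial_z^j\Psi_{s,t}(y,y')|\le\Lambda^{K_1}\phi\big(4\Lambda(t-s)\mathbb I_d,\ y'-y\big).
\end{equation}
For $j=0$ this holds for every $\Lambda$-regular pair.

Let $Y$ be the diffusion started from $y$ at time $s$. Apply It\^o's formula to $r\mapsto Z_{r,t}(Y_r,y')$ on $[s,t']$, where $t'<t$. This is a smooth function of $Y_r$ and of an absolutely continuous covariance matrix, and its drift is $\Psi_{r,t}(Y_r,y')$. Take expectations and integrate in $y'$ against $f\in C_c(\R^d)$. Replacing $G_r(y')$ by $G_r(y)$ changes $Z_{t',t}(y,\cdot)$ by $O((t-t')^{\alpha/2})$ in $L^1$, so $Z_{t',t}f\to f$ uniformly as $t'\uparrow t$. We obtain the identity of kernels
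\begin{equation}\label{duhamel}
Q_{s,t}=Z_{s,t}+\int_s^tQ_{s,r}\Psi_{r,t}\,dr .
\end{equation}
Together with \eqref{gauss}, this proves (i).

Equip kernels with the submultiplicative norm $\sup_y\|\cdot\|_1$. Let $m$ be the least integer with $\frac2\alpha\Lambda^{K_1}m^{-\alpha/2}\le\frac12$, so that $m\le\Lambda^K$. For $t-s\le1/m$, iterating \eqref{duhamel} $k$ times leaves a remainder of norm at most $2^{-k}$. Hence
\begin{equation}\label{series}
Q_{s,t}=Z_{s,t}+\sum_{k\ge1}\int_{s<r_1<\dots<r_k<t}Z_{s,r_1}\Psi_{r_1,r_2}\cdots\Psi_{r_k,t}\,dr_1\cdots dr_k .
\end{equation}
By \eqref{gauss}, the $j$-th derivative of the $k$-th term has a majorant that does not depend on $z$ and has norm at most $(k+1)^j\Lambda^{K_1}2^{-k}$, for $j\le6$. Thus $z\mapsto Q^z_{s,t}$ is $C^5$ in the kernel norm, with derivatives bounded by $\Lambda^K$.

Now $Q_{0,1}=Q_{0,1/m}\cdots Q_{1-1/m,1}$. Its $j$-th derivative is a sum of $m^j$ products. In each product at most $j$ factors are differentiated, and the others are Markov kernels, of norm one. This proves (iii).

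For (ii), pass to a subsequence along which the coefficients converge almost everywhere, and insert \eqref{series} into the product above. In each resulting integral, including the final integration over $y'$, the coefficients are evaluated only at integration variables. The integrands therefore converge almost everywhere. They are dominated by \eqref{gauss}, with summable majorants, and (ii) follows.
\end{proof}

\begin{lemma}\label{positive}
Let $A\in\cK_L$.
\begin{enumerate}
\item[(i)] For $s<t$, the law $P^A_{s,t}(x,\cdot)$ is equivalent to Lebesgue measure.
\item[(ii)] Under A1, for every $t_*>0$, we have $\sup_{t\ge t_*}\mu_t^A(S)\to0$ as the Lebesgue measure $|S|$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{param}(i) to the coefficients $A(\cdot,\Pi_{R+1}\cdot)$, on time intervals of length $\tau\le1$. Localization and $R\to\infty$ show that the kernels $P^A$ have densities. From a point $|y|\le R$, the probability of leaving the ball of radius $R+1$ within time $\tau$ is at most $K_R\tau$. Hence
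\[
\|P^A_{r,r+\tau}(y,\cdot)-Z(y,\cdot)\|_1\le K_R\tau^{\alpha/2},\qquad|y|\le R,
\]
where $Z\le K_R\tau^{-d/2}$, and $Z(y,y')\ge K_R^{-1}\tau^{-d/2}$ for $|y-y'|\le3\sqrt\tau$. In particular, for $\tau\le t_*$,
\[
\mu_t^A(S)\le KR^{-2}+K_R\tau^{\alpha/2}+K_R\tau^{-d/2}|S|,
\]
which gives (ii).

For positivity, let $|S|>0$ and let $x'$ be a density point of $S$. Put $R:=|x|+|x'|+1$ and $\tau:=(t-s)/m$. Let $O_j$ be the ball of radius $\sqrt\tau$ about $x+j(x'-x)/m$. For large $m$, consecutive centres are within distance $\sqrt\tau$, and $S$ fills at least half of $O_m$. By the estimates above, for large $m$ one step from any point of $O_j$ gives positive probability to every set that fills half of $O_{j+1}$. The Markov property yields $P^A_{s,t}(x,S)>0$.
\end{proof}

\subsection{Proof of Proposition \ref{score}}\label{secCurve}

Positivity is Lemma \ref{positive}(i). Fix $A,s,t,x$ and a direction $h=(\beta,\gamma)$ with $\|h\|\le1$. The matrix $C+z\gamma$ need not be positive, so we use a cut-off. Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-\frac14,\frac14]$ and to zero outside $[-\frac12,\frac12]$. For $|z|\le1$ put
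\[
\varrho_z(y):=z\,\chi\big(Lz\jb y^{2q}\big),\qquad A_z:=\big(B+\delta^{-1}\varrho_z\beta,\ C+\varrho_z\gamma\big).
\]
Then $|\varrho_z\beta|$ and $|\varrho_z\gamma|$ are at most $(2L)^{-1}\jb\cdot^{-q}$, and $A_z\in\cK_{L'}$ for some $L'$. Let $X$ have coefficients $A_z$ and $X_s=x$. Denote the density of $(X_t-x)/\delta$ by $\pi_z$. We call $\pi$ the \emph{curve in direction $h$}.

For $m\ge2$, the generator of $X$ applied to $\jb\cdot^m$ is at most $K_m(1+\delta^{-1})\jb\cdot^m$. The time interval has length $\delta^2\le T$. Optional stopping therefore gives, uniformly in $z$ and $\delta$,
\begin{equation}\label{exit}
\P\Big(\sup_{s\le r\le t}\jb{X_r}\ge R\Big)\le K_m\jb x^mR^{-m}.
\end{equation}

\subsubsection{Smoothness of the curve}

Put $\omega(y):=\jb{x+\delta y}^q\ge1$. We claim that
\begin{equation}\label{C4}
\|\omega\pi\|_{C^4([-1,1];L^1)}\le K\jb x^K .
\end{equation}
For $R\ge2\jb x$ and $r\in[0,1]$, define the rescaled and truncated coefficients
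\begin{equation}\label{rescaled}
(F^z_r,G^z_r)(y):=\big(\delta B+\varrho_z\beta,\ C+\varrho_z\gamma\big)\big(s+\delta^2r,\ \Pi_R(x+\delta y)\big).
\end{equation}
They satisfy the hypotheses of Lemma \ref{param}(iii) with $\Lambda=KR^K$. Let $\pi_z^R:=Q_{0,1}^z(0,\cdot)$ be the corresponding density. By localization and \eqref{exit},
\begin{equation}\label{trunc}
\|\pi_z^R-\pi_z\|_1\le K_m\jb x^mR^{-m}.
\end{equation}
For $k\ge1$ set $R_k:=2^k\jb x$ and $f_k:=\min\{\omega,R_k^q\}\,\pi^{R_k}$. Lemma \ref{param}(iii), \eqref{trunc} and \eqref{exit} give, for every $m>q$,
\[
\|f_k\|_{C^5}\le K(2^k\jb x)^{K_2},\qquad\sup_z\|f_k(z)-\omega\pi_z\|_1\le K_m\jb x^q\,2^{-k(m-q)},
\]
where $K_2$ does not depend on $m$. Choose $m\ge q+4K_2+5$. Then \eqref{LK} yields
\[
\|f_{k+1}-f_k\|_{C^4}\le K\jb x^K2^{-k}.
\]
Hence $f_k\to\omega\pi$ in $C^4$, and \eqref{C4} follows.

\subsubsection{The score}

We have $\varrho_0=0$ and $\partial_z\varrho_z|_{z=0}=1$. Termwise differentiation of \eqref{series} thus shows that $\dot\pi_0^R$ is linear in $h$. The same holds for the limit $\dot\pi_0$. Define
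\[
\ell^A_{s,t}[h](x,x+\delta y):=\dot\pi_0(y)/\pi_0(y),
\]
and extend this to $\cE$ by homogeneity. Since $\dot\pi_0$ is an $L^1$-limit of difference quotients of Borel kernels, the score has a version that is jointly measurable in its two arguments. It is centred because $\int\dot\pi_0=0$. By Lemma \ref{root}(i) and \eqref{C4}, for $\|h\|\le1$ its second moment is at most $4\|g\|_1\le K\jb x^K$.

Suppose now that $\|h\|\le1$, $z\in(0,1]$, and that $A'\in\cK_L$ equals $(B+z\beta/\delta,C+z\gamma)$ on $[s,t]\times\R^d$. Let $\pi'$ be the density of $(X_t-x)/\delta$ under $A'$. On this time interval, $A'$ and $A_z$ coincide on the ball $\{4Lz\jb\cdot^{2q}\le1\}$. Localization and \eqref{exit} with $m=8q$ give $\|\pi'-\pi_z\|_1\le K\jb x^Kz^4$, so that
\begin{equation}\label{compare}
\|\sqrt{\pi'}-\sqrt{\pi_z}\|_2\le K\jb x^Kz^2 .
\end{equation}

Finally, let $h$ be as in the statement. If $0<\|h\|\le1$, use the direction $h/\|h\|$ and $z=\|h\|$. Then \eqref{hell} follows from \eqref{compare}, Lemma \ref{root}(i) and \eqref{C4}. By \eqref{CS} and \eqref{compare} we also have $\|\omega(\pi'-\pi_z)\|_1\le K\jb x^Kz^2$. Taylor's formula for $\omega\pi_z$ and \eqref{C4} now give \eqref{second}. If $\|h\|>1$, both bounds follow from $H\le\sqrt2$, the moment bounds and the bound on the score. \qed

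\subsection{Proof of Proposition \ref{flow}}

\subsubsection{The fixed point}

Put $\bar m(t):=\mu_0(\jb\cdot^2)e^{6K_0t}$, and consider the condition
\begin{equation}\label{lyap}
\max\{x^\top B_t(x),\tr C_t(x)\}\le K_0\big(\jb x^2+\bar m(t)\big).
\end{equation}
By It\^o's formula and Gronwall's lemma, the marginals $\mu_t$ of any diffusion that starts from $\mu_0$ and satisfies \eqref{lyap} obey $\mu_t(\jb\cdot^2)\le\bar m(t)$. They also lie in $\cP^M$, for some $M$ that depends only on $K_0,q,T,\mu_0$. Take $L:=\max\{1,K_M,K_0(1+\bar m(T))\}$, and let $\cK$ be the set of $A\in\cK_L$ satisfying \eqref{lyap}. This set is closed and convex, and it contains $(b_\theta,c_\theta)(\cdot,\mu_0)$. By A2 and A3, the map
\[
\Phi_\theta(A)_t:=\big(b_\theta(\cdot,\mu_t^A),\ c_\theta(\cdot,\mu_t^A)\big)
\]
sends $\cK$ into itself. A fixed point gives a solution of \eqref{model}. Conversely, A2 and Gronwall's lemma show that every solution satisfies $\mu_t^\theta(\jb\cdot^2)\le\bar m(t)$. Its coefficients are therefore a fixed point in $\cK$.

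Since $\Theta\times\cP^M$ is bounded, A4 implies that on this set
\begin{equation}\label{lip}
|f_{\theta'}(\cdot,\mu')-f_\theta(\cdot,\mu)|_j\le K\big(|\theta'-\theta|+|\mu'-\mu|_j^*\big),\qquad(f,j)=(b,0),\ (c,\alpha).
\end{equation}

Let $\tau\in(0,1)$ and $\eta:=\tau^{\alpha/4}$, and choose $\lambda>0$ with $e^{-\lambda\tau}\le\eta^2$. For $A,A'\in\cK$ put
\[
D_B:=\sup_te^{-\lambda t}|B_t-B'_t|_0,\qquad D_C:=\sup_te^{-\lambda t}|C_t-C'_t|_\alpha .
\]
In the next estimates, $K$ does not depend on $\tau$ or $\lambda$. For $t>0$ and $s:=(t-\tau)^+$, write
\[
\mu_t^A-\mu_t^{A'}=(\mu_s^A-\mu_s^{A'})P^A_{s,t}+\mu_s^{A'}(P^A_{s,t}-P^{A'}_{s,t})=:\nu_1+\nu_2 .
\]
If $s=0$, then $\nu_1=0$. Otherwise \eqref{hell} on $[0,s]$, \eqref{CS} and the moment bounds give
\[
|\nu_1|_0^*\le Ke^{\lambda s}(D_B+D_C)\le Ke^{\lambda t}\eta^2(D_B+D_C).
\]
The same argument on $[s,t]$, where $\delta\le\sqrt\tau\le\eta^2$, gives
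\[
|\nu_2|_0^*\le Ke^{\lambda t}(\eta^2D_B+D_C).
\]
If $|f|_\alpha\le1$, then $|f(y)-f(x)|\le(\jb x^q+\jb y^q)|y-x|^\alpha$. Under $P^A_{s,t}(x,dy)$ and $P^{A'}_{s,t}(x,dy)$, the fourth moment of $|y-x|$ is at most $K\jb x^K\tau^2$. Applying \eqref{CS} to $f-f(x)$, we therefore gain a factor $\tau^{\alpha/2}$:
\[
|\nu_2|_\alpha^*\le Ke^{\lambda t}\eta^2(D_B+D_C).
\]
Let $\widetilde D_B,\widetilde D_C$ be the corresponding distances between $\Phi_\theta(A)$ and $\Phi_\theta(A')$. By \eqref{lip},
\[
\eta\widetilde D_B+\widetilde D_C\le K\eta(\eta^2D_B+D_C)+K\eta^2(D_B+D_C)\le2K\eta\,(\eta D_B+D_C).
\]
For small $\tau$, the map $\Phi_\theta$ is thus a contraction, uniformly in $\theta$, for a norm equivalent to $\|\cdot\|$. This proves existence and uniqueness. It also gives
\begin{equation}\label{apost}
\|A^\theta-A\|\le K\|\Phi_\theta(A)-A\|,\qquad A\in\cK .
\end{equation}
Taking $A=A^{\theta'}$ and using \eqref{lip}, we obtain $\|A^\theta-A^{\theta'}\|\le K|\theta-\theta'|$.

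\subsubsection{Differentiability}

For $\theta,\theta'\in\Theta$ and $r\in[0,1]$, put $e:=|\theta'-\theta|$ and
\[
\bar\theta:=(1-r)\theta+r\theta',\qquad\bar A:=(1-r)A^\theta+rA^{\theta'},\qquad\bar\mu_t:=(1-r)\mu_t^\theta+r\mu_t^{\theta'}.
\]
Apply \eqref{second} on $[0,t]$, with base point $A^\theta$, to $\bar A$ and to $A^{\theta'}$. The linear terms cancel, and we get $|\mu_t^{\bar A}-\bar\mu_t|_0^*\le Kre^2$. In the same way, the expansion in A4 at $(\theta,\mu_t^\theta)$ gives
\[
\big|f_{\bar\theta}(\cdot,\bar\mu_t)-(1-r)f_\theta(\cdot,\mu_t^\theta)-rf_{\theta'}(\cdot,\mu_t^{\theta'})\big|_j\le Kre^{1+\kappa}.
\]
With \eqref{lip}, these two bounds show that $\|\Phi_{\bar\theta}(\bar A)-\bar A\|\le Kre^{1+\kappa}$. By \eqref{apost},
\begin{equation}\label{affine}
\|A^{(1-r)\theta+r\theta'}-(1-r)A^\theta-rA^{\theta'}\|\le Kr|\theta'-\theta|^{1+\kappa}.
\end{equation}

Let $\theta$ be an interior point and $D_r(w):=(A^{\theta+rw}-A^\theta)/r$. By \eqref{affine},
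\[
\|D_{r'}(w)-D_r(w)\|\le Kr^\kappa|w|^{1+\kappa}\qquad\text{for }0<r'\le r,\quad\theta+rw\in\Theta .
\]
Hence $\dot A^\theta w:=\lim_{r\downarrow0}D_r(w)$ exists, and \eqref{taylorA} holds. The limit is locally uniform in $\theta$, so it is continuous in $\theta$. It is positively homogeneous in $w$. It is also additive, by \eqref{affine} for the midpoint of $\theta+rw$ and $\theta+rw'$ as $r\downarrow0$. Thus it is linear.

Finally, \eqref{second} and \eqref{taylorA} show that, in the norm $|\cdot|_0^*$,
\[
\mu_t^{\theta+w}-\mu_t^\theta=\int\ell^{A^\theta}_{0,t}\big[(\sqrt t\,\dot B^\theta w,\dot C^\theta w)\big](x,\cdot)\,P^{A^\theta}_{0,t}(x,\cdot)\,\mu_0(dx)+O(|w|^{1+\kappa}).
\]
So $\mu_t^\theta$ is differentiable, and A4 gives \eqref{total}. \qed

\subsection{Proof of Proposition \ref{expansion}}

We omit the superscript $\theta^0$ and put $\delta:=\sqrt{\Delta_n}$ and $\eps:=\sqrt{\Delta_n/N}$. Then $(\delta(B^{\theta_N}-B),C^{\theta_N}-C)=\eps h_N$. The arguments below that concern $S_N[h]$ alone do not use $\theta_N$, and they apply to every $h=(\beta,\gamma)\in\cE$.

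\subsubsection{One transition}

For $t\in(0,T)$, let $k=k(t)$ be the index with $t\in[t_k,t_{k+1})$. Let $\pi_0^N$ and $\pi'_N$ be the densities of $(X_{t_{k+1}}-x)/\delta$ given $X_{t_k}=x$, under $\theta^0$ and $\theta_N$ respectively. Define the following elements of $L^2(\R^d)$:
\[
D_N(t,x):=\frac2\eps\Big(\sqrt{\pi'_N}-\sqrt{\pi_0^N}\Big),\qquad\Gamma_N(t,x):=\ell^A_{t_k,t_{k+1}}[h](x,x+\delta\,\cdot)\sqrt{\pi_0^N}.
\]
By Proposition \ref{score}, their norms are at most $K\jb x^K$.

If $n$ is fixed, call every point $(t,x)$ \emph{good}. If $n\to\infty$, call $(t,x)$ good if it is a Lebesgue point of $(\beta,\gamma,C)$ for the cylinders $(t-r^2,t+r^2)\times\{|y-x|<r\}$. Almost every point is good, by the differentiation theorem for the parabolic metric. We claim that at each good point there are a density $\pi_0^\infty$, positive almost everywhere, and $\Gamma(t,x)\in L^2$, such that
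\begin{equation}\label{pointwise}
\pi_0^N\to\pi_0^\infty\ \text{ in }L^1,\qquad D_N\to\Gamma\ \text{ and }\ \Gamma_N\to\Gamma\ \text{ in }L^2 .
\end{equation}
Moreover, if $n\to\infty$, then
\begin{equation}\label{gaussinfo}
\|\Gamma(t,x)\|_2^2=\Big(\beta^\top C^{-1}\beta+\tfrac12\tr\big[(C^{-1}\gamma)^2\big]\Big)(t,x).
\end{equation}

These claims are unchanged if $\eps$ is multiplied by a constant and $h_N,h$ are divided by it. In proving them we may therefore assume that $\|h_N\|,\|h\|\le1$. Consider the curves of Section \ref{secCurve} on $[t_k,t_{k+1}]$, in the directions $h_N$ and $h$. By \eqref{C4}, they are bounded in $C^4$. Fix $z$ and $R\ge2\jb x$.

If $n$ is fixed, the coefficients \eqref{rescaled} for $h_N$ converge uniformly to those for $h$. If $n\to\infty$, then $\delta B\to0$ locally uniformly. At a good point, the coefficients \eqref{rescaled} for both directions then converge locally in measure to the constants
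\[
\big(\varrho_z(x)\beta_t(x),\ C_t(x)+\varrho_z(x)\gamma_t(x)\big).
\]
Apply Lemma \ref{param}(ii), and then let $R\to\infty$ using \eqref{trunc}. It follows that both curves converge in $L^1$, for each $z$, to the same curve $\pi^\infty$. For fixed $n$, this is the curve in direction $h$. For $n\to\infty$, $\pi_z^\infty$ is the Gaussian density whose mean and covariance are the constants just displayed. In both cases $\pi_0^\infty>0$ almost everywhere.

Lemma \ref{root}(ii) with $z_N=\eps$, together with \eqref{compare}, now gives \eqref{pointwise} with $\Gamma=\dot\pi_0^\infty/\sqrt{\pi_0^\infty}$. Formula \eqref{gaussinfo} is the Fisher information of the Gaussian curve at $z=0$.

\subsubsection{Integration over the starting point}

Let $f_N$ be Borel functions with $|f_N(t,x)|\le K\jb x^K$ that converge to $f$ at all good points. Then
\begin{equation}\label{integ}
\int_0^T\!\!\int f_N(t,x)\,\mu_{t_{k(t)}}(dx)\,dt\longrightarrow\int_0^T\!\!\int f(t,x)\,\widetilde\mu_t(dx)\,dt,
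\end{equation}
where $\widetilde\mu_t:=\mu_{t_{k(t)}}$ if $n$ is fixed, and $\widetilde\mu_t:=\mu_t$ if $n\to\infty$.

For fixed $n$ this is dominated convergence. For $n\to\infty$, fix $t>0$ such that $(t,x)$ is good for almost every $x$. The moment bounds reduce the inner integrals to a large ball. By the theorems of Egorov and Lusin, outside a subset of the ball of small Lebesgue measure, the convergence is uniform and $f(t,\cdot)$ agrees with a continuous function obeying the same bound. Lemma \ref{positive}(ii) controls the exceptional set, and $\mu_{t_{k(t)}}\to\mu_t$ weakly. So the inner integrals converge, and dominated convergence in $t$ gives \eqref{integ}.

Write $\ell_k^i:=\ell_k^i[h]$ and
\[
\xi_k^i:=\big(p_k^{\theta_N}/p_k^{\theta^0}\big)^{1/2}(X^i_{t_k},X^i_{t_{k+1}})-1,\qquad\zeta_k^i:=\eps\ell_k^i,\qquad e_k^i:=2\xi_k^i-\zeta_k^i .
\]
Since $N\eps^2=\Delta_n$, the choice $f_N=\|D_N-\Gamma_N\|_2^2$ in \eqref{integ} gives
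\begin{equation}\label{rem}
\sum_{i,k}\E[(e_k^i)^2]\to0 .
\end{equation}
Next take $f_N=\int\Gamma_N^2\,\varphi\big(\Gamma_N/\sqrt{\pi_0^N}\big)\,dy$, with $\varphi$ bounded and continuous. These functions converge at good points by \eqref{pointwise}. Use first $\varphi=1$, and then $\varphi(r)=\min\{1,(|r|-M+1)^+\}$. With \eqref{gaussinfo}, we obtain
\begin{equation}\label{UI}
\Delta_n\sum_k\E[(\ell_k^1)^2]\to J(h),\qquad\lim_{M\to\infty}\limsup_N\ \Delta_n\sum_k\E\big[(\ell_k^1)^2\mathbf 1_{\{|\ell_k^1|>M\}}\big]=0 .
\end{equation}

\subsubsection{The expansion}

Order the pairs $(i,k)$ lexicographically. Let $\E_k^i$ be the conditional expectation given all initial values and all earlier transitions. Then the $\zeta_k^i$ are martingale differences, with sum $S_N[h]$.

The sum $\sum_{i,k}(\zeta_k^i)^2$ is the average of the $N$ i.i.d.\ variables $\Delta_n\sum_k(\ell_k^i)^2$. If each $\ell_k^i$ is truncated at level $M$, this average has variance at most $T^2M^4/N$. The truncation error is controlled in $L^1$ by \eqref{UI}. The same reasoning applies to the conditional second moments. Hence
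\begin{equation}\label{LLN}
\sum_{i,k}(\zeta_k^i)^2\xrightarrow{\P}J(h),\qquad\sum_{i,k}\E_k^i[(\zeta_k^i)^2]\xrightarrow{\P}J(h).
\end{equation}
As $\eps\to0$, \eqref{UI} also gives the Lindeberg condition $\sum_{i,k}\E[(\zeta_k^i)^2\mathbf 1_{\{|\zeta_k^i|>r\}}]\to0$ for every $r>0$. In particular $\max_{i,k}|\zeta_k^i|\to0$ in probability. The martingale central limit theorem \cite[Corollary 3.1]{HH} now yields $S_N[h]\Rightarrow\cN(0,J(h))$.

By \eqref{rem} and \eqref{LLN}, we have in probability
\[
\max_{i,k}|\xi_k^i|\to0,\qquad\sum_{i,k}(\xi_k^i)^2\to\tfrac14J(h),\qquad\sum_{i,k}\E_k^i[(\xi_k^i)^2]\to\tfrac14J(h).
\]
The transition densities are positive, so $\E_k^i[(1+\xi_k^i)^2]=1$. This means that $\E_k^i[e_k^i]=2\E_k^i[\xi_k^i]=-\E_k^i[(\xi_k^i)^2]$. Therefore
\[
2\sum_{i,k}\xi_k^i=S_N[h]+\sum_{i,k}\big(e_k^i-\E_k^i[e_k^i]\big)-\sum_{i,k}\E_k^i[(\xi_k^i)^2]=S_N[h]-\tfrac14J(h)+o_\P(1),
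\]
because the middle sum tends to zero in $L^2$ by \eqref{rem}. Finally,
\[
\cL_N(\theta_N)=2\sum_{i,k}\log(1+\xi_k^i)=2\sum_{i,k}\xi_k^i-\sum_{i,k}(\xi_k^i)^2+o_\P(1)=S_N[h]-\tfrac12J(h)+o_\P(1).
\]
This completes the proof. \qed

\begin{remark}
For $n\to\infty$ the result is the same if the $X_0^i$ are not observed, as in \cite{HP}. By \eqref{hell}, the squared Hellinger distance between the laws of $(X_0^i,X^i_{t_1})_{i\le N}$ under $\theta_N$ and $\theta^0$ is $O(\Delta_n)$. So the likelihood ratios of these variables, and of $(X^i_{t_1})_{i\le N}$ alone, tend to one. The terms with $k=0$ in $S_N[h]$ have total variance $O(\Delta_n)$.
\end{remark}

\subsection{Proof of Theorem \ref{main}}

Write $\dot B,\dot C$ for the derivatives at $\theta^0$. In each case we verify \eqref{hN}. The verification is the same for convergent sequences of local parameters.

\medskip\noindent\emph{Proof of (i).} For $\theta_N=\theta^0+w/\sqrt N$, \eqref{taylorA} gives \eqref{hN} with $h=(\dot Bw,\Delta_n^{-1/2}\dot Cw)$, which is linear in $w$. By \eqref{second}, $\sqrt{\Delta_n}\,\ell_k^1[h]$ is the score of the $k$-th transition in the direction $w$. These scores are orthogonal, so $J_n(h)=w^\top I_nw$. Proposition \ref{expansion} and the Cram\'er--Wold device prove (i).

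\medskip\noindent\emph{Proof of (ii).} Define the statistics by
\[
u^\top\cN_N^b+v^\top\cN_N^a:=S_N[(\dot Bu,\dot Cv)],\qquad u,v\in\R^p .
\]
Since $J_\infty^{\theta^0}((\dot Bu,\dot Cv))=u^\top\Sigma_bu+v^\top\Sigma_av$, they have the stated limit. In all three cases $\sqrt N(\theta^+-\theta^0)\to u$, and therefore $\sqrt N(B^{\theta^+}-B^{\theta^0})\to\dot Bu$. It remains to prove that
\begin{equation}\label{goal}
\sqrt{N/\Delta_n}\,(C^{\theta^+}-C^{\theta^0})\to\dot Cv .
\end{equation}

We first note that, for every interior $\theta$,
\begin{equation}\label{kernel}
\ker\Sigma_a^\theta=\ker\dot C^\theta .
\end{equation}
Indeed, $|\mu_t^\theta-\mu_s^\theta|_\alpha^*\le K|t-s|^{\alpha/2}$, so $C^\theta$ is continuous in $(t,x)$ by \eqref{lip}. The same is then true of $\dot C^\theta w$, which is a locally uniform limit of difference quotients. For $t>0$, the law $\mu_t^\theta$ is equivalent to Lebesgue measure. Hence $w^\top\Sigma_a^\theta w=0$ if and only if $\dot C^\theta w$ vanishes identically.

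In case (a), we may replace $C^{\theta^0}$ in \eqref{goal} by $C^{\theta^0+u/\sqrt N}$. Then \eqref{goal} follows from the continuity of $\theta\mapsto\dot C^\theta$.

In case (b), $\dot Cu=0$ by \eqref{kernel}. By \eqref{taylorA}, the left side of \eqref{goal} is $\dot Cv+O((N^\kappa\Delta_n)^{-1/2})$.

In case (c), let $\mathsf P$ be the orthogonal projection onto $U$. The map $\dot C$ is injective on $U^\perp$. By the Hahn--Banach theorem, there is a bounded linear map $\mathsf Q$ with values in $U^\perp$ such that $\mathsf Q\dot Cv=v$ for $v\in U^\perp$. The $C^1$ map
\[
\theta\mapsto\mathsf P(\theta-\theta^0)+\mathsf Q(C^\theta-C^{\theta^0})
\]
has derivative $\mathbb I_p$ at $\theta^0$. Let $\psi$ be its local inverse, and put $\widetilde C^w:=C^{\psi(w)}$. Then $\mathsf Q(\widetilde C^w-\widetilde C^0)=w-\mathsf Pw$, so $\ker D\widetilde C^w\subset U$. By \eqref{kernel} and the rank condition, these two spaces have the same dimension for small $w$, and so they coincide. Thus $\widetilde C^{u'}=\widetilde C^0$ for small $u'\in U$. Since $D\widetilde C^0=\dot C$, the argument of case (a) applies to $\widetilde C$ and gives \eqref{goal}.

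Finally, the rank of $\dot C^\theta$ is lower semicontinuous and at most $p$. On any non-empty open set, the points where it is maximal therefore form a non-empty open subset. So the rank is locally constant on an open dense set. \qed

\subsection{Proof of Proposition \ref{sharp}}

Here $b_\theta=\theta$ and $c_\theta(x,\mu)=1+(\int y\,\mu(dy))^2$. The latter is a quadratic function of a functional that is bounded for $|\cdot|_\alpha^*$, so A1--A4 hold with $\kappa=1$. We have $B^\theta=\theta$ and $C_t^\theta=1+\theta^2t^2$. At $\theta^0=0$ this gives $\Sigma_a=0$ and $\Sigma_b=T$. If $N\Delta_n\to\infty$, LAN follows from case (b) of Theorem \ref{main}.

Suppose that $N\Delta_n\to\rho<\infty$, and let $\theta_N=u_N(\Delta_n/N)^{1/4}$ with $u_N\to u$. Then \eqref{hN} holds with $h=(\rho^{1/4}u,u^2t^2)$, and $J_\infty^0(h)=j(u)$. Proposition \ref{expansion} gives the stated limit.

Now assume that $N\Delta_n\not\to\infty$, and that LAN holds with some rate $r_N>0$ and information $\sigma^2>0$. Pass to a subsequence along which $N\Delta_n\to\rho<\infty$ and $(N/\Delta_n)^{1/4}/r_N\to\lambda\in[0,\infty]$. If $\lambda<\infty$, the preceding paragraph gives $j(\lambda u)=\sigma^2u^2$ for all $u$, which is impossible.

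Let $\lambda=\infty$. Under $\P^\theta$ the increments are independent and Gaussian, with variances $\Delta_n(1+\theta^2\tau_k)$, where $\tau_k:=\Delta_n^{-1}\int_{t_k}^{t_{k+1}}t^2\,dt$. For two Gaussian laws with variance ratio $1+y$, where $0\le y\le T^2$, the Hellinger affinity is at most
\[
\Big(\frac{2\sqrt{1+y}}{2+y}\Big)^{1/2}\le e^{-y^2/K}.
\]
Since $\sum_k\tau_k^2\ge nT^4/9$, the affinity of $\P^{1/r_N}$ and $\P^0$ is at most $\exp(-N/(K\Delta_nr_N^4))$, which tends to zero. This contradicts the contiguity implied by LAN. \qed

\end{document}
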